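# Exact Convergence Order of the Clenshaw–Curtis Sparse Grid for Almost All Two-Stage Linear Problems with Complete Recourse and Uniform Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recourse function of a stochastic two-stage linear problem has kinks, so the standard theory of sparse grids does not apply to it. We ask how fast the classical Clenshaw–Curtis sparse grid converges on a fixed problem. We assume complete recourse and a right-hand side that is uniform on a box in dimension $d\ge2$. For almost all data such that the integrand is not affine, the integration error with $K$ scenarios has the exact order $1/2+3/(2d)$ in $1/K$. For $d\ge4$ the same holds for the optimal value, if the integrand is not affine at the optimum. The order that is guaranteed for all data lies between $d^{-2/3}/2$ and $1/3+11/(6d)$. Hence a previously claimed first order bound fails for every $d\ge3$.

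**Keywords:** Stochastic Optimization, Sparse Grid, Clenshaw–Curtis Rule, Stationary Phase, Exponential Sums

## 1. Introduction

In a two-stage model, a decision is fixed before a random vector is observed, and a linear program then prices the correction that the observation requires [1]. For example, a firm stocks $d$ warehouses, observes the demands, and pays for transfers and shortages. We consider

$$\min_{x\in X}\ z(x)=c^Tx+2^{-d}\int_{[-1,1]^d}\rho(h+Tx+\sigma\xi)\,d\xi,\qquad \rho(w)=\min\{s^Ty: Qy=w,\ y\ge0\},\tag{1}$$

where $\sigma\xi=(\sigma_1\xi_1,\dots,\sigma_d\xi_d)$. The random right-hand side is uniform on the box with center $h$ and half-widths $\sigma_i>0$. Scaling the rows of the recourse constraints turns any such box into a unit cube.

The sparse grid of Smolyak [2], built on the Clenshaw–Curtis rules as in Novak and Ritter [3], is a standard approximation of such integrals. Let $I$ denote the mean over $[-1,1]$ or $[-1,1]^d$. Let $U_0f=f(0)$. For $\ell\ge1$, let $U_\ell$ be the interpolatory rule for $I$ with nodes $\cos(\pi j/2^\ell)$, $0\le j\le2^\ell$. Put $\Delta_0=U_0$ and $\Delta_\ell=U_\ell-U_{\ell-1}$. For a multi-index $\ell\in\mathbb N_0^d$, put $\Delta_\ell=\bigotimes_i\Delta_{\ell_i}$ and $|\ell|=\sum_i\ell_i$. The sparse grid rule and its error are

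$$A_n=\sum_{|\ell|\le n}\Delta_\ell,\qquad E_n(t,\sigma)=(I-A_n)\,\rho(t+\sigma\,\cdot).$$

The approximated problem minimizes $\tilde z_n(x)=z(x)-E_n(h+Tx,\sigma)$ over $X$. It has $K\asymp n^{d-1}2^n$ scenarios. The *order* of an error sequence is the supremum of all $\gamma$ for which it is $O(2^{-\gamma n})$. Using $K^{-\gamma}$ gives the same number.

Chen, Mehrotra and Papp [4] studied sparse grid scenarios and obtained rates for smooth integrands. S. Chen [5] stated that the order is at least one for two-stage linear problems in general. His argument smooths $\rho$ by a logarithmic barrier, and passes to the limit in a mixed Sobolev norm using almost everywhere convergence of the derivatives. This step is not valid. A bounded norm would place $\rho$ itself in the Sobolev space, by weak compactness.

Heitsch, Leövey and Römisch [6,7] showed that, under geometric conditions, the lower ANOVA terms of two-stage integrands are smooth. Their nearly first order bounds for randomized quasi-Monte Carlo rules leave a remainder from the other terms. On the class of all bounded convex functions, no deterministic method has an order above $2/d$ [8]. For $d=1$, the Clenshaw–Curtis rule integrates a kink with order two [9]. To our knowledge, the order of $A_n$ on a fixed nonseparable problem has not been determined. Put

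$$\gamma_d=\frac12+\frac3{2d}.$$

Under the assumptions of Section 2, the contributions of this paper are the following.

1) For almost all $(t,\sigma)$, the order of $E_n$ is at least $\gamma_d$. It equals $\gamma_d$ if a kink involving all $d$ coordinates crosses the box. For almost every $Q$, all kinks are of this type.

2) For $d\ge4$ and almost all $(c,h,\sigma)$, the same statements hold for the optimal value, with the box taken at the optimum.

3) The order guaranteed for all data is determined, within a factor two, by a univariate exponential sum. It is at least $d^{-2/3}/2$, and it exceeds $2/d$ for $d\ge4$. It is below one for $d\ge3$, and below the Monte Carlo order $1/2$ for $d\ge12$.

The reason for these rates is that the nodes are equally spaced in the angles $\theta_i=\arccos\xi_i$, and in these angles a flat kink becomes curved. The error therefore resembles the remainder in the lattice point problem for a curved body, as studied by Kendall [10]. Our upper bound averages over shifts and dilations, an idea that Krieg and Novak [11] and Ullrich [12] used for Frolov's rule. The main work is the matching lower bound for almost every single problem.

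Section 2 studies the response of the rule to oscillating functions. Section 3 proves the rates for almost all data, first for the objective function and then for the optimal value. Section 4 treats all data, and Section 5 concludes. The exponential sums are estimated in the Appendix.

## 2. Frequency Response of the Sparse Grid

We make the following assumptions.

A1: $X$ is nonempty, compact and convex.

A2: $\rho$ is finite on $\mathbb R^d$, that is, the recourse is complete and its dual is feasible.

A3: $d\ge2$, and the distribution is uniform on a box, as in (1).

By duality, $\rho$ is a maximum of finitely many linear functions. Constants may depend on $d$, on $\rho$ and on fixed compact sets of parameters. They never depend on a level or a frequency.

**Lemma 2.1.** *Let $\ell\ge1$, $N=2^\ell$ and $\theta_j=\pi j/N$. The weights of $U_\ell$ satisfy*

$$w_j=\frac{\pi}{2N}\sin\theta_j+O(N^{-2}).\tag{2}$$

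*If $f(\cos\theta)$ is $C^2$ on $[0,\pi]$, then*

$$\Delta_\ell f=-\frac12\sum_{r\ \mathrm{odd}}\int_0^\pi f(\cos\theta)\sin\theta\,e^{irN\theta}\,d\theta+O(\|f\|_\infty/N).\tag{3}$$

*Proof.* The weights are positive and sum to one. They are given by [13]

$$w_j=\frac{c_j}{2N}\Big(1-\sum_{r=1}^{N/2}\frac{b_r\cos2r\theta_j}{4r^2-1}\Big),$$

where $c_0=c_N=b_{N/2}=1$ and all other $c_j,b_r$ equal $2$. Comparison with the series $\frac\pi2\sin\theta=1-2\sum_{r\ge1}\cos(2r\theta)/(4r^2-1)$ gives (2). By Poisson summation,

$$\frac\pi{2N}\sum_j f(\cos\theta_j)\sin\theta_j=\frac12\sum_{r\in\mathbb Z}\int_0^\pi f(\cos\theta)\sin\theta\,e^{2irN\theta}\,d\theta.$$

Subtracting the same identity for $N/2$ gives (3). □

Let $m_\ell(u)$ be the value of $\Delta_\ell$ on the function $\xi\mapsto e^{iu\xi}$. It is even in $u$, and $|m_\ell|\le2$.

**Lemma 2.2.** *Let $N=2^\ell$.*

1) *If $|u|\le N/12$, then $|m_\ell(u)|\le C2^{-N/2}$.*

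2) *For a compact interval $\Sigma\subset(0,\infty)$ and all real $u$, $\int_\Sigma|m_\ell(\sigma u)|^2d\sigma\le C/N$.*

3) *There is $c_1>0$ such that, for large $\ell$, $|m_\ell(u)|\ge c_1N^{-1/3}$ whenever $|u-N|\le c_1N^{1/3}$.*

*Proof.* We may assume $\ell\ge2$.

1) The functional $\Delta_\ell$ annihilates polynomials of degree $N/2$. By Taylor's formula, $|m_\ell(u)|\le2(2e|u|/N)^{N/2+1}$.

2) Choose an integrable function $\psi\ge1_{[-1,1]}$ whose Fourier transform is supported in $[-1,1]$. Majorizing by $\psi(u/Y)$ and expanding the square gives

$$\frac1Y\int_{-Y}^Y\Big|\sum_jw_je^{iu\cos\theta_j}\Big|^2du\le C\sum_{|\cos\theta_j-\cos\theta_{j'}|\le1/Y}w_jw_{j'}\le C\Big(\frac1Y+\frac1N\Big).$$

The last step holds because, by (2), an interval of length $b$ has weight $b/2+O(1/N)$. If $Y=|u|\max\Sigma$ is at least $N/12$, we apply this to $U_\ell$ and $U_{\ell-1}$. Otherwise we use 1).

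3) Put $u=N+bN^{1/3}$ with $|b|\le1$, and apply (3). For odd $r\ne1$, the derivative of the phase $u\cos\theta+rN\theta$ has modulus at least $|r|N/2$. The amplitude vanishes at the endpoints, so two integrations by parts bound this term by $C(rN)^{-2}$.

For $r=1$, substitute $\theta=\pi/2+vN^{-1/3}$. After removing a constant, the phase tends locally uniformly to $v^3/6-bv$. For large $W$, the first derivative test bounds the contribution of $|v|>W$ by $CN^{-1/3}W^{-2}$. Hence, uniformly in $b$,

$$N^{1/3}|m_\ell(u)|\to\frac12\Big|\int_{\mathbb R}e^{i(v^3/6-bv)}dv\Big|=2^{1/3}\pi\,|\mathrm{Ai}(-2^{1/3}b)|.$$

The Airy function does not vanish at zero. □

Fix compact ranges for $t$ and $\sigma$. Let $g=\chi\rho$, where $\chi\in C_c^\infty$ equals one on all the boxes concerned. The next lemma is a form of the known average decay of Fourier transforms of polyhedra [14].

**Lemma 2.3.** *For $R>0$ and $0\le\alpha<1$,*

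$$\int_{|\omega|\ge R}|\hat g|^2d\omega\le CR^{-3},\qquad\int|\hat g|(1+|\omega|)^\alpha d\omega<\infty.$$

*Proof.* Each $\partial_ig$ is a finite sum of terms, each being a $C_c^\infty$ function times a product of indicators of half-spaces. Hence $\|\partial_ig(\cdot+v)-\partial_ig\|_2^2\le C|v|$. Plancherel's theorem, averaged over $|v|\le1/R$, gives $\int_{|\omega|\ge R}|\omega|^2|\hat g|^2\le C/R$. This proves the first bound.

On the support of $\chi$, each indicator equals a periodic square wave composed with a linear form. For $R\ge2$, replace the wave by its Fejér mean of degree $\lceil R^d\rceil$. This mean takes values in $[0,1]$, and its coefficients have absolute sum $O(\log R)$. The replacement changes $\partial_ig$ by $O(R^{-d/2})$ in $L_2$. By the Cauchy–Schwarz inequality, $\int_{|\omega|\le R}|\omega||\hat g|\le C(\log R)^b$ for a fixed $b$. Summation over dyadic shells proves the second bound. □

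Fourier inversion now gives

$$\Delta_\ell\,\rho(t+\sigma\,\cdot)=(2\pi)^{-d}\int\hat g(\omega)e^{i\omega\cdot t}\prod_im_{\ell_i}(\sigma_i\omega_i)\,d\omega.\tag{4}$$

By Lemma 2.2(1) and Lemma 2.3, this is $O(2^{-|\ell|_\infty/2})$, and so it is summable over $\ell$. The tensor rules converge on continuous functions. Therefore $E_n$ is the sum of (4) over $|\ell|>n$.

We next exhibit waves of frequency about $2^{n/\kappa}$ on which the rule makes an error of constant size.

**Proposition 2.1.** *Let $1\le\kappa\le d$, and let $k_1,\dots,k_\kappa$ be odd positive integers. Put $L=\lfloor n/\kappa\rfloor+1$, $\lambda=2^L$ and $k\cdot\theta=\sum_{i\le\kappa}k_i\arccos\xi_i$. For every $a\in C^\infty([-1,1]^d)$,*

$$\lim_{n\to\infty}(I-A_n)\big(ae^{i\lambda k\cdot\theta}\big)=(-1)^\kappa Ia.$$

*Proof.* First let $a=\prod_ia_i(\xi_i)$. For $i\le\kappa$, formula (3) involves the frequencies $2^Lk_i+2^\ell r$ with $r$ odd. One of them is zero exactly when $\ell=L$.

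The inverse squares of the nonzero frequencies sum to $O(4^{-\ell})$. Indeed, they are distinct multiples of $2^{\min(\ell,L)}$, and once $2^\ell\ge2^{L+1}k_i$ their moduli are at least $2^{\ell-1}|r|$. Two integrations by parts give, for all $\ell\ge0$,

$$\Delta_\ell\big(a_ie^{i\lambda k_i\theta_i}\big)=-1_{\{\ell=L\}}Ia_i+O(2^{-\ell}\|a_i\|_{C^2}).$$

For $i>\kappa$, we have in the same way $\Delta_\ell a_i=O(2^{-\ell}\|a_i\|_{C^2})$, and $\sum_\ell\Delta_\ell a_i=Ia_i$.

Multiply these expressions and sum over $|\ell|>n$. Since $\kappa L>n$, the products that contain all $\kappa$ main terms sum to $(-1)^\kappa Ia$. In every other product, the factors that are not main terms have levels summing to more than $n-(\kappa-1)L\ge L-\kappa$. These products contribute $O(L^d2^{-L}\prod_i\|a_i\|_{C^2})$.

A general $a$ has a smooth periodic extension. We apply the estimate to each term of its Fourier series. □

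## 3. Exact Convergence Rate

We begin with the objective function.

**Theorem 3.1.** *Let $B\subset\mathbb R^d$ be compact, and let $\Sigma\subset(0,\infty)$ be a compact interval.*

1) *$\|E_n\|_{L_2(B\times\Sigma^d)}\le C2^{-\gamma_dn}$.*

2) *$E_n(t,\sigma)=O(n2^{-\gamma_dn})$ for almost every $(t,\sigma)$.*

3) *For almost every $\sigma$ and every $0<\alpha<1$,*

$$\sup_{t\in B}|E_n(t,\sigma)|=O(2^{-(1/2+\alpha/d)n}),\qquad\sup_{t\ne t'\in B}\frac{|E_n(t,\sigma)-E_n(t',\sigma)|}{|t-t'|^\alpha}=O(2^{-n/2}).$$

*Proof.* Let $M=2^{|\ell|_\infty}$. By Lemma 2.2, there is $c_2>0$ with

$$\int_{\Sigma^d}\prod_i|m_{\ell_i}(\sigma_i\omega_i)|^2d\sigma\le C2^{-|\ell|}\big(1_{\{|\omega|\ge c_2M\}}+M2^{-M}\big).\tag{5}$$

By Plancherel's theorem and Lemma 2.3, the $L_2(B\times\Sigma^d)$ norm of (4) is at most $C2^{-|\ell|/2}M^{-3/2}$. Among the indices with a given $|\ell|$, only $O((1+r)^d)$ satisfy $|\ell|_\infty\le|\ell|/d+r$. Hence, for $b>0$,

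$$\sum_{|\ell|>n}2^{-|\ell|/2-b|\ell|_\infty}\le C2^{-(1/2+b/d)n}.\tag{6}$$

Taking $b=3/2$ proves 1). It follows that $\sum_nn^{-2}4^{\gamma_dn}|E_n|^2$ is locally integrable, which proves 2).

For 3), let $0\le a<b<1$ and put

$$D_n^a(\sigma)=\sum_{|\ell|>n}\int|\hat g(\omega)|(1+|\omega|)^a\prod_i|m_{\ell_i}(\sigma_i\omega_i)|\,d\omega.$$

By (4), the two suprema are at most $CD_n^0$ and $CD_n^\alpha$. The Cauchy–Schwarz inequality in $\sigma$, together with (5), (6) and Lemma 2.3, gives

$$\int_{\Sigma^d}D_n^a\,d\sigma\le C2^{-(1/2+(b-a)/d)n}.$$

Choose $b>\alpha$ and apply the Borel–Cantelli lemma. It suffices to do this for rational $\alpha$. □

A *kink* is a nonempty relatively open subset $S$ of a hyperplane $\nu^\perp$, $|\nu|=1$, near each point of which $\rho(w)$ is a linear function plus a positive multiple of $|\nu\cdot w|$. We say that it *involves* the coordinates $i$ with $\nu_i\ne0$. The parameters for which it crosses the box form the open set

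$$\mathcal O_S=\{(t,\sigma):t+\sigma\xi\in S\text{ for some }\xi\in(-1,1)^d\}.$$

**Theorem 3.2.** *Let the kink $S$ involve exactly $\kappa\ge2$ coordinates, and let $\gamma_\kappa=1/2+3/(2\kappa)$.*

1) *For every nonempty open $\Omega_0\subset\mathcal O_S$, $\ \liminf_n2^{\gamma_\kappa n}\int_{\Omega_0}|E_n|>0$.*

2) *If $\kappa=d$, then $\limsup_n2^{\gamma_dn}|E_n(t,\sigma)|>0$ for almost every $(t,\sigma)\in\mathcal O_S$.*

*Proof.* We construct an oscillating average of the integrands that is close to a wave of Proposition 2.1. By the symmetry of the rule, we may assume $\nu_1,\dots,\nu_\kappa>0$. Write $\xi=(\xi',\xi'')$ with $\xi'\in\mathbb R^\kappa$. Put $p=\nu\cdot t$ and $v=(\nu_i\sigma_i)_{i\le\kappa}$.

*Step 1: the phase.* Fix $(t^0,\sigma^0)\in\mathcal O_S$ with $p\ne0$. On the hyperplane $p+v\cdot\xi'=0$, the rational function $\sum_{i\le\kappa}v_i/\xi_i$ has a pole, so it is not constant. We can therefore choose $\xi^0$ in the open cube such that $t^0+\sigma^0\xi^0\in S$, $\xi_i^0\ne0$ for $i\le\kappa$, and

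$$\sum_{i\le\kappa}v_i(1/\xi_i^0-\xi_i^0)\ne0.\tag{7}$$

Consider the following equations for $\theta\in(0,\pi)^\kappa$ and $\tau>0$:

$$\tau v_i\sin\theta_i=k_i\quad(i\le\kappa),\qquad p+\sum_{i\le\kappa}v_i\cos\theta_i=0.\tag{8}$$

For a suitable positive real vector $k$, they are solved by $\theta_i=\arccos\xi_i^0$ and $\tau=1$. The Jacobian in $(\theta,\tau)$ is invertible there. Indeed, a vector in its kernel has $d\theta_i=-\tan\theta_i\,d\tau/\tau$, and then the last equation and (7) force $d\tau=0$.

The directions of vectors with odd positive entries are dense in the positive orthant. After moving $\xi^0$ slightly and rescaling $\tau$, we may thus assume that all $k_i$ are odd positive integers.

The implicit function theorem gives smooth solutions $\theta^*(p,v)$ and $\tau(p,v)$ of (8) near the base point. Put $\xi^*_i=\cos\theta^*_i$ and $\Phi=k\cdot\theta^*$. Differentiating the last equation of (8) gives

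$$d\Phi=\tau\,(dp+\xi^*\cdot dv).\tag{9}$$

Let $V$ be a small cube centered at $(\xi^0)'$. Let $\Omega$ be a small neighborhood of $(t^0,\sigma^0)$ on which $\xi^*$ stays in the concentric cube of half the size. For $0\le\varphi\in C_c^\infty(\Omega)$, and $\lambda$ as in Proposition 2.1, define

$$F(\xi)=\int\varphi\,e^{i\lambda\Phi}\rho(t+\sigma\xi)\,dt\,d\sigma.\quad\text{Then}\quad\int\varphi\,e^{i\lambda\Phi}E_n\,dt\,d\sigma=(I-A_n)F.\tag{10}$$

*Step 2: the case $\xi'\notin V$.* The constant vector field $\partial_{\sigma_i}-\xi_i\partial_{t_i}$ annihilates $\rho(t+\sigma\xi)$. By (9), its value on $\Phi$ is $\tau\nu_i(\xi_i^*-\xi_i)$. For some $i\le\kappa$, this is bounded away from zero on $\Omega$. Repeated integration by parts gives $F(\xi)=O(\lambda^{-b})$ for every $b$, uniformly in such $\xi$.

*Step 3: integration across the kink.* Let $\xi'\in V$. Substitute $w=t+\sigma\xi$ and $\eta=\nu\cdot w$ to get

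$$F(\xi)=\iint H\,e^{i\lambda\Phi(\eta-v\cdot\xi',\,v)}d\eta\,d\sigma,\qquad H(\eta,\sigma,\xi)=\int_{\nu\cdot w=\eta}\varphi(w-\sigma\xi,\sigma)\rho(w)\,dw.$$

Intersect the linearity regions of $\rho$ with a fixed large cube. Choose $\delta>0$ such that no vertex of these polytopes satisfies $0<|\nu\cdot w|\le\delta$. For small $V$ and $\Omega$, the function $H$ is supported in $|\eta|<\delta$.

On each side of $\eta=0$, the slices of the polytopes have a fixed combinatorial type, and their vertices are affine in $\eta$. Triangulating the slices shows that $H$ is smooth in all variables up to $\eta=0$ from each side. It is continuous at $\eta=0$, and $\partial_\eta H$ jumps there by

$$J(\sigma,\xi)=\int_{\nu^\perp}\varphi(w-\sigma\xi,\sigma)\big[\rho'(w;\nu)+\rho'(w;-\nu)\big]dw.\tag{11}$$

The bracket is nonnegative by convexity. It is a positive constant near $t^0+\sigma^0\xi^0$.

Put $\psi=\Phi(-v\cdot\xi',v)$. Since $\partial_p\Phi=\tau>0$, integration by parts on both sides of zero gives an expansion to any order,

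$$\int He^{i\lambda\Phi}d\eta\sim e^{i\lambda\psi}\big(-\lambda^{-2}\tau^{-2}J+\lambda^{-3}J_1+\cdots\big).$$

Its coefficients are smooth and have compact support in $\sigma$.

*Step 4: stationary phase.* We integrate over $\sigma_1,\dots,\sigma_{\kappa-1}$ and keep the other variables fixed. By (9), $\partial_{v_i}\psi=\tau(\xi_i^*-\xi_i)$. By (8), $v\cdot(\xi^*-\xi')=0$. Hence the critical points are exactly those with $\xi^*=\xi'$.

Writing $\theta_i=\arccos\xi_i$, we see from (8) that there is one such point:

$$\tau=\frac{k_\kappa}{v_\kappa\sin\theta_\kappa},\qquad v_i=\frac{k_i}{\tau\sin\theta_i}.$$

The critical value is $k\cdot\theta$.

This point is nondegenerate. Suppose that a variation $dv$ with $dv_\kappa=0$ lies in the kernel of the Hessian. Then $d\xi_i^*=0$ for $i<\kappa$. Differentiating $v\cdot(\xi^*-\xi')=0$ gives $d\xi^*_\kappa=0$ as well. By (8), $d(\tau v_i)=0$ for all $i\le\kappa$. The case $i=\kappa$ gives $d\tau=0$, and so $dv=0$.

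We apply the stationary phase expansion with parameters ([15], Theorem 7.7.6). For a nondegenerate critical point in $\kappa-1$ variables, its leading term is the value of the integrand times $(2\pi/\lambda)^{(\kappa-1)/2}|\det\psi''|^{-1/2}e^{i\pi\operatorname{sgn}\psi''/4}$. The remainder is uniformly $O(\lambda^{-(\kappa+1)/2})$. We obtain

$$F(\xi)=\lambda^{-(\kappa+3)/2}\big(c_0\,a(\xi)e^{i\lambda k\cdot\theta}+O(1/\lambda)\big),\qquad a(\xi)=\int W\,J\,d\sigma_\kappa\cdots d\sigma_d.\tag{12}$$

Here $|c_0|=1$, the function $W$ is smooth, positive and independent of $\varphi$, and $J$ is evaluated at the critical point. The amplitude $a$ is smooth and nonnegative. It vanishes unless $\xi'\in\xi^*(\operatorname{supp}\varphi)$. We extend it by zero, and then (12) holds uniformly on $[-1,1]^d$ by Step 2.

Fix $\xi''$ close to $(\xi^0)''$. The map $(t,\sigma)\mapsto(\xi',\sigma_\kappa,\dots,\sigma_d,w)$, with $\xi'=\xi^*$ and $w=t+\sigma\xi\in\nu^\perp$, is a smooth change of coordinates near the base point. Its inverse is given by the formulas for the critical point and $t=w-\sigma\xi$. By (11) and (12), it follows that $Ia\ge c_3\int\varphi$, with $c_3>0$ independent of $\varphi$.

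*Step 5: conclusion.* The functional $I-A_n$ has norm $O(n^d)$ on continuous functions, so the remainder in (12) is negligible. Put $R_n=2^{\gamma_\kappa n}|E_n|$, and recall that $\lambda\asymp2^{n/\kappa}$. From (10), (12) and Proposition 2.1,

$$\liminf_n\int\varphi R_n\ge c_4\int\varphi\qquad\text{for all }0\le\varphi\in C_c^\infty(\Omega),\tag{13}$$

with $c_4>0$. This proves 1).

If $\kappa=d$, then $R_n$ is bounded in $L_2(\Omega)$ by Theorem 3.1. So (13) extends to the indicator of any measurable $Z\subset\Omega$. Let $Z$ be the set where $R_n\to0$. Uniform integrability gives $\int_ZR_n\to0$, and therefore $Z$ is null. Countably many sets $\Omega$ cover $\mathcal O_S\setminus\{p=0\}$, which proves 2). □

The normal of a kink is parallel to an edge of the dual polytope, so it is orthogonal to $d-1$ independent columns of $Q$. Its entries are therefore proportional to minors of $Q$ of size $d-1$. For almost every $Q$, none of these minors vanishes. Also, if no kink crosses the box, then $\rho$ is affine on it. This gives the following statement.

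**Corollary 3.1.** *Suppose that all minors of $Q$ of size $d-1$ are nonzero. For almost every $(t,\sigma)$, either the integrand is affine and $E_n=0$ for all $n$, or $E_n(t,\sigma)$ has order exactly $1/2+3/(2d)$.*

An optimal point could in principle lie in the exceptional null set. We show that this almost never happens. Let $z^*$ and $\tilde z_n^*$ be the optimal values of the true and the approximated problem.

**Theorem 3.3.** *Let $d\ge4$. For almost every $\sigma$ and almost every $(c,h)$, problem (1) has a unique solution $x^*$, and:*

1) *$|z^*-\tilde z_n^*|=O(n2^{-\gamma_dn})$;*

2) *if $(h+Tx^*,\sigma)\in\mathcal O_S$ for a kink $S$ involving all coordinates, then $\limsup_n2^{\gamma_dn}|z^*-\tilde z^*_n|>0$;*

3) *any minimizers $\tilde x_n$ of $\tilde z_n$ converge to $x^*$ with order at least $1/2$.*

*Proof.* For almost every $\sigma$, Theorem 3.1(3) holds, and the pointwise conclusions of Theorems 3.1(2) and 3.2(2) fail only for $t$ in a null set $Z$. Fix such a $\sigma$, and put $\bar\rho(t)=I\rho(t+\sigma\,\cdot)$. The gradient of $\bar\rho$ is the mean of a bounded function over a moving box, so it is Lipschitz.

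Let $x$ be optimal and $t=h+Tx$. Then $-c-T^T\nabla\bar\rho(t)$ is normal to $X$ at $x$. With $\Pi$ the projection onto $X$, there is therefore a vector $w$ such that

$$(c,h)=\big(\Pi w-w-T^T\nabla\bar\rho(t),\ t-T\Pi w\big).$$

The right side is a Lipschitz map of $(w,t)$ between spaces of equal dimension. It sends the null set $\{(w,t):t\in Z\}$ to a null set. Hence, for almost every $(c,h)$, no optimal $t$ lies in $Z$.

For fixed $h$, the function $z^*(c)$ is concave and Lipschitz. By Alexandrov's theorem it has a second order expansion at almost every $c$. At such a point, put $x^*=\nabla z^*(c)$. Then $z^*(c+v)\ge z^*(c)+v\cdot x^*-C|v|^2$ for all $v$. We combine this with $z^*(c+v)\le z(x)+v\cdot x$ and take $v=(x^*-x)/(2C)$. This gives

$$z(x)\ge z^*+|x-x^*|^2/(4C)\qquad(x\in X).$$

Put $r=|x-x^*|$. By Theorem 3.1(3), for every $0<\alpha<1$,

$$\tilde z_n(x)-\tilde z_n(x^*)\ge r^2/(4C)-C'2^{-n/2}r^\alpha.$$

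Thus $|\tilde x_n-x^*|=O(2^{-n/(4-2\alpha)})$, which proves 3). Minimizing the right side over $r$ also gives

$$z^*-\tilde z_n^*=E_n(h+Tx^*,\sigma)+O(2^{-n/(2-\alpha)}).$$

Since $\gamma_d<1$, we can choose $\alpha$ with $1/(2-\alpha)>\gamma_d$. Statements 1) and 2) follow because $h+Tx^*\notin Z$. □

## 4. Convergence Rate for All Data

Structured models, such as those with equal coefficients, may be exceptional. Let $\Gamma_d$ be the supremum of all $\gamma$ such that $\sup_{t\in B}|E_n(t,\sigma)|=O(2^{-\gamma n})$ for every $\rho$ satisfying A2, every $\sigma$ and every compact $B$. For $\alpha>0$, let $\beta(\alpha)$ be the supremum of all $\beta$ for which some $C$ satisfies

$$|m_\ell(u)|\le C(1+|u|)^\alpha2^{-\beta\ell}\qquad\text{for all }\ell\ge0,\ u\in\mathbb R.\tag{14}$$

By Lemma 2.2(3), $0\le\beta(\alpha)\le\alpha+1/3$. Taking geometric means of two bounds (14) shows that $\beta$ is concave. Hence it is continuous, and $\beta(\alpha)/\alpha$ is nonincreasing.

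**Theorem 4.1.** *For every $d\ge2$,*

$$\beta(1/d)\le\Gamma_d\le\beta(2/d)\le2\beta(1/d),$$

$$\max\Big\{\frac1{2d^{2/3}},\ \min\Big(\frac3d,\frac13+\frac1d\Big)\Big\}\le\Gamma_d\le\frac13+\frac{11}{6d}.$$

*Proof.* Let $\alpha<1/d$ and $0<\beta<\beta(\alpha)$. By (14) and Lemma 2.3, the quantity (4) is $O(2^{-\beta|\ell|})$ uniformly in $t$. Summing over $|\ell|>n$ and letting $\alpha\uparrow1/d$ gives $\Gamma_d\ge\beta(1/d)$. The explicit lower bounds then follow from Proposition A.1.

For the upper bounds, let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. Let $Q$ have the columns $\pm\mathbf e_1$ and $\pm(\mathbf e_i-\mathbf e_1)$ for $i\ge2$, all with cost one. This is the warehouse model with one hub, and

$$\rho(w)=|w_1+\dots+w_d|+\sum_{i\ge2}|w_i|.$$

Take all $\sigma_i=1$, and $t_i=1$ for $i\ge2$. The second sum is affine on the box, so $E_n=(I-A_n)|p+\sum_i\xi_i|$ with $p=\sum_it_i$. As a function of $p$, it vanishes outside $[-d,d]$. Its Fourier transform is

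$$-2u^{-2}\sum_{j>n}b_j(u),\qquad\text{where}\quad b_j(u)=\sum_{|\ell|=j}\prod_im_{\ell_i}(u).$$

Let $0<\gamma<\gamma'<\Gamma_d$, so that $\sup_p|E_n|=O(2^{-\gamma'n})$. Subtracting consecutive errors gives $\|u^{-2}b_j\|_{L_q(1,\infty)}=O(2^{-\gamma'j})$ for $q=2$ and $q=\infty$. Hence $G(u)=u^{-2}\sum_j|b_j(u)|2^{\gamma j}$ belongs to both spaces.

We separate the levels by a generating function. By Lemma 2.2(1), the series $\sum_\ell m_\ell(u)\zeta^\ell$ is entire in $\zeta$. Its $d$-th power is $\sum_jb_j(u)\zeta^j$. Cauchy's estimate on the circle $|\zeta|=2^\gamma$ therefore gives

$$u^{-2}|m_\ell(u)|^d\le2^{-d\gamma\ell}G(u)\qquad(u\ge1).\tag{15}$$

Since $G$ is bounded, (15) and Lemma 2.2(1) imply $\beta(2/d)\ge\gamma$.

Finally, take the $L_2$ norm of (15) over the interval of Lemma 2.2(3). This gives $N^{-2-d/3+1/6}\le CN^{-d\gamma}$ for large $N=2^\ell$. Thus $\gamma\le1/3+11/(6d)$. □

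In particular, $\Gamma_3\le17/18$, and $\Gamma_d<1/2$ for $d\ge12$. The first order bound of [5, Theorem 3.1] is therefore false for the Clenshaw–Curtis sparse grid in every dimension $d\ge3$.

## 5. Conclusions

With complete recourse and a right-hand side uniform on a box, the Clenshaw–Curtis sparse grid has the exact order $1/2+3/(2d)$ for almost all data with a nonaffine integrand. For these data it is faster than Monte Carlo, but it reaches first order only when $d\le3$. Special data can make it slower than Monte Carlo. All constants may depend on the dimension and on the problem.

We have not determined the guaranteed order $\Gamma_d$ exactly. By Theorem 4.1, it stays bounded away from zero as $d\to\infty$ if and only if $\beta(0+)>0$, and we leave this question open.

## Appendix A. Exponential Sums over the Nodes

We use three published estimates. Let $f$ be real and smooth on an interval of length at most $L$, where $L\ge1$. Suppose that $|f^{(k)}|\asymp\Lambda$ there. Then $|\sum_je^{if(j)}|$, summed over the integers of the interval, is at most a constant times

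$$L\Lambda^{1/2}+\Lambda^{-1/2}\quad(k=2),\qquad L\Lambda^{1/6}+L^{1/2}\Lambda^{-1/6}\quad(k=3),$$

$$L^{1+\varepsilon}\big(\Lambda^q+L^{-q}+L^{-2q}\Lambda^{-2q/k}\big),\quad q=\frac1{k(k-1)}\quad(k\ge3).$$

The first two are van der Corput's tests ([16], Theorems 5.9 and 5.11). The third is Theorem 1 of Heath-Brown [17]. The constants depend only on $k$, on $\varepsilon>0$ and on the constants in $\asymp$.

**Proposition A.1.** *For $0<\alpha\le1$, we have $\beta(\alpha)\ge\min(3\alpha,\alpha+1/3)$ and $\beta(\alpha)\ge\alpha^{2/3}/2$.*

*Proof.* By Lemma 2.2(1), we may assume that $N=2^\ell$ is large and $u\ge N/12$. Let $S_N$ be the largest modulus of $\sum_je^{iu\cos(\pi j/N)}$ over subintervals of $[0,N]$. By (2) and partial summation,

$$|m_\ell(u)|\le C(S_N+S_{N/2})/N.$$

Split $[0,N]$ dyadically according to the distance $\delta N$ from the zeros of the $k$-th derivative of the phase. This leaves out $O(1)$ integers. On each block we have $L\asymp\delta N$ and $\Lambda\asymp\delta uN^{-k}$. For $k=2$, we estimate the range $\delta<u^{-1/3}$ trivially. In the other two estimates, every term contains a positive power of $\delta$. Summing over the blocks gives

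$$S_N\le C(u^{1/2}+Nu^{-1/3}),\qquad S_N\le C(u^{1/6}N^{1/2}+Nu^{-1/6}),\tag{16}$$

$$S_N\le CN^{1+\varepsilon}\big((uN^{-k})^q+N^{-q}+u^{-2q/k}\big).\tag{17}$$

Use the first bound of (16) for $u\le N^{3/2}$, and the second otherwise. In both cases $|m_\ell(u)|\le Cu^{1/6}N^{-1/2}$. Since $u\ge N/12$, this gives $\beta(\alpha)\ge\alpha+1/3$ for $\alpha\ge1/6$. For $\alpha\le1/6$, the monotonicity of $\beta(\alpha)/\alpha$ gives $\beta(\alpha)\ge3\alpha$.

For the second claim, write $\max(u,N)=N^A$. If $A>1/\alpha$, then $|m_\ell(u)|\le2\le2u^\alpha N^{-1}$. Otherwise take $k=\lceil A\rceil+2$. This lies in a finite set depending on $\alpha$, and it satisfies $A+2\le k\le4A$. The bracket in (17) is then $O(N^{-q/2})$, and $q/2>1/(2k^2)\ge1/(32A^2)$. For small $\varepsilon$ we obtain

$$|m_\ell(u)|\le CN^{-1/(32A^2)}\le C'u^\alpha N^{-\alpha A-1/(32A^2)}.$$

By the inequality of arithmetic and geometric means,

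$$\alpha A+\frac1{32A^2}\ge3\Big(\frac{\alpha^2}{128}\Big)^{1/3}>\frac{\alpha^{2/3}}2.\qquad\square$$
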